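# A SHORT PROOF OF THE LARGE DEVIATION THEOREM FOR MINIMUM CONTRAST ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jensen and Wood (1998) considered a twice differentiable contrast, independent and identically distributed data, and a possibly unbounded parameter set having the true value in its interior. Under curvature, separation, Lipschitz and exponential moment conditions, they showed that, barring exponentially small probability, the global minimum contrast estimator exists, is unique and lies near the true value. We prove this theorem by applying Chernoff's inequality to one countable family of sample means. No fixed point theorem is needed, and several of the original conditions are dropped. We also give a short proof of their version of Skovgaard's formula for the intensity of local minima, under a weaker moment condition and with a corrected exponent in their density bound. An example shows that the correction is necessary.

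*Key words and phrases:* Chernoff's inequality, exponentially small, intensity, M-estimator, strict concavity.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent and identically distributed (IID), and that a parameter $\beta\in\Omega\subseteq\mathbf R^p$ is estimated by minimising the contrast

$$-\sum_{i=1}^n h(X_i,\beta).$$

The contrast may have many stationary points and $\Omega$ may be unbounded, so neither existence nor uniqueness of the estimator is automatic. In order to justify the tilting approximation of Field (1982), Jensen and Wood (1998), referred to below as JW, settled two questions under regularity conditions recalled in Sections 2 and 4:

(a) Is it exponentially unlikely that the global minimiser fails to exist, fails to be unique, or is more than a fixed distance from the true value $\beta_0$?

(b) Does the intensity of local minima exist, and is it given by the formula of Skovgaard (1990)?

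The answer to (a) is their main result, Theorem 2.1, and our chief aim is a simpler proof of it.

The original proof runs through three propositions. The first controls the score and uses Brouwer's theorem to produce a root near $\beta_0$. The second treats compact sets, using a finite cover and a large deviation bound for the empirical Lipschitz constant. The third introduces a further cover for the unbounded remainder, and this is in turn split into two parts.

Two observations remove most of this work. First, no root has to be found. If the sample mean of $h(X_i,\beta)-h(X_i,\beta_0)$ is strictly concave on a closed ball about $\beta_0$ and negative outside it, then it has a unique global maximiser, and this lies in the ball. Second, both properties follow once every member of a fixed countable family of sample means is negative. A single grid supplies the members needed outside the ball. Their Chernoff bounds need no common exponent or common margin, because numbers in $[0,1)$ with summable $k$-th powers are automatically bounded away from one.

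As a result, the proof uses no condition on the score and only a first moment of the Lipschitz constant of $h$. JW's separate assumption that the expected local suprema tend to $-\infty$ is not used either.

The tools are classical, and what we contribute is their arrangement. Local suprema go back to Wald (1949), and the exponential bound to Chernoff (1952). For early results on exponential consistency, see Bahadur (1960) and Rubin and Rukhin (1983). Summing exponential moments over a lattice is already part of JW's third proposition. Golubev and Spokoiny (2009, Theorem 2.1) sum pointwise exponential bounds over a discrete parameter set. Locating an optimum by comparing values on a sphere with a value inside it is also a standard device; see, for example, Hjort and Pollard (1993).

Related concentration bounds under other hypotheses are given by Sieders and Dzhaparidze (1987), Golubev and Spokoiny (2009) and Zekhnini *et al.* (2026). These concern the location of minimisers rather than their uniqueness. We know of no proof of JW's theorem, under its own assumptions, other than the original one.

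Question (b) can also be treated by comparing values on a sphere. After a rescaling, dominated convergence takes the place of JW's two lemmas. The exponent in their density bound has to be corrected, since the formula is false with the exponent as printed. For intensity formulae under different conditions, see Almudevar *et al.* (2000) and Armentano *et al.* (2023).

Section 2 states the results on (a), and Section 3 proves them. Section 4, which is independent of these, deals with (b).

## 2. Main results

### 2.1 *Framework and notation*

We write $X$ for a generic observation and use a bar for sample means, so that $\bar Z=n^{-1}\sum_i Z(X_i)$. The open ball with centre $a$ and radius $r$ is $B_r(a)$, closure is denoted by $cl$, and $\|\cdot\|$ is the operator norm.

Throughout Sections 2 and 3, $\beta_0$ is an interior point of $\Omega$ (see Remark 2.2). For all $x$ outside a null set, $h(x,\cdot)$ is twice differentiable on an open set containing $cl(\Omega)$, with gradient $d_1(x,\beta)$ and Hessian $d_2(x,\beta)$. Put

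$$H(x,\beta)=h(x,\beta)-h(x,\beta_0),\qquad e_0(\beta)=E\,H(X,\beta),$$

$$Y_{\beta,\delta}(x)=\sup\{H(x,\beta'):\beta'\in\Omega\cap B_\delta(\beta)\}.$$

By continuity the supremum may be taken over a countable set, so it is measurable. Minimising the contrast is the same as maximising $\bar H(\beta)$, and $\bar H(\beta_0)=0$.

### 2.2 *Assumptions*

Each of the following is implied by the assumption with the same number in JW.

**(A1)** The matrix $i_0=-E\,d_2(X,\beta_0)$ is positive definite.

**(A2)** There is a function $R\ge0$ such that, for all $x,j,l$ and all $\beta$ in a fixed neighbourhood of $\beta_0$,
$$|[d_2(x,\beta)-d_2(x,\beta_0)]_{jl}|\le R(x)\,|\beta-\beta_0|.$$

**(A3)** $R(X)$ and the entries of $d_2(X,\beta_0)$ have moment generating functions which are finite near the origin.

**(A4)** For each $\epsilon>0$, $\ \sup\{e_0(\beta):\beta\in\Omega,\ |\beta-\beta_0|>\epsilon\}<0$.

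**(A5)** For each compact $L\subseteq cl(\Omega)$ there is a function $Q_L\ge 0$ with $E\,Q_L(X)<\infty$ such that, for all $x$ and all $\beta,\beta'\in L$,
$$|h(x,\beta)-h(x,\beta')|\le Q_L(x)\,|\beta-\beta'|.$$

**(A6)** There are positive constants $\delta_0,\theta_0,C,\alpha$ such that, for all $\beta\in\Omega$,
$$E\exp\{\theta_0Y_{\beta,\delta_0}(X)\}\le C(1+|\beta-\beta_0|)^{-\alpha}.$$

Taking $L=\{\beta,\beta_0\}$ in (A5) shows that $H(X,\beta)$ is integrable for each $\beta\in\Omega$.

### 2.3 *Statement of the theorems*

**DEFINITION 2.1.** Events $A_n$ have *exponentially small probability* (ESP) if, for some $a,\rho>0$, the (outer) probability of $A_n$ is at most $ae^{-\rho n}$ for every $n\ge1$.

An estimator defined by an optimisation is called *well-defined* when the optimum is attained at exactly one point.

**THEOREM 2.1.** *Assume* (A1)–(A6), *and let $\hat\beta_\Omega$ denote the maximiser of $\bar H$ over $\Omega$. For every $\gamma>0$, the event*

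$$\{\hat\beta_\Omega\text{ is not well-defined, or }|\hat\beta_\Omega-\beta_0|>\gamma\}$$

*has ESP.*

*Remark 2.1.* JW assume in addition that the score has mean zero and exponential moments, that $Q_L(X)$ has an exponential moment, and that $E\,Y_{\beta,\delta}(X)\to-\infty$ as $|\beta|\to\infty$. They also require the bound in (A6) for all small radii. Theorem 2.1 therefore contains their Theorem 2.1.

*Remark 2.2.* That $\beta_0$ is interior is not in JW's list of assumptions, but their proof begins by taking a ball about $\beta_0$ inside $\Omega$. Some such condition is unavoidable. If $h(x,\beta)=-(x-\beta)^2/2$, $X$ is standard normal and $\Omega$ is the set of rationals, then almost surely there is no maximiser. Our proof needs only that $\Omega\cap cl(B_\epsilon(\beta_0))$ be closed and convex for small $\epsilon$.

JW's Theorems 2.2 and 2.3 concern roots of the estimating equation, and they follow with little extra effort. The selection rule in (ii) is based on an idea of Kester and Kallenberg (1986).

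**THEOREM 2.2.** *Assume* (A1)–(A3). *Suppose also that $d_1(X,\beta_0)$ has mean zero and a moment generating function which is finite near the origin. Let $\hat\beta$ be either*

(i) *the root of $\bar d_1(\beta)=0$, if this equation almost surely has exactly one root; or*

(ii) *the root nearest to a preliminary estimator $\hat\beta_P$ for which $\{\hat\beta_P$ is not well-defined, or $|\hat\beta_P-\beta_0|>\gamma\}$ has ESP for every $\gamma>0$.*

*Then $\{\hat\beta$ is not well-defined, or $|\hat\beta-\beta_0|>\gamma\}$ has ESP for every $\gamma>0$.*

## 3. Proofs of theorems

### 3.1 *An elementary lemma*

For a function $Z$ of one observation, define the Chernoff index

$$\chi(Z)=\inf_{\theta\ge0}E\exp\{\theta Z(X)\}.$$

**LEMMA 3.1.** (i) *If $Z(X)$ has a negative mean and $E\exp\{\theta Z(X)\}<\infty$ for some $\theta>0$, then $\chi(Z)<1$.*

(ii) *Let $\mathcal Z$ be a countable family such that $\chi(Z)<1$ for every $Z\in\mathcal Z$, and $\sum_{Z\in\mathcal Z}\chi(Z)^k<\infty$ for some $k\ge1$. Then $\{\bar Z\ge0\text{ for some }Z\in\mathcal Z\}$ has ESP.*

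PROOF. (i) As $\theta\downarrow0$, $(e^{\theta Z}-1)/\theta$ decreases to $Z$. By monotone convergence, its expectation is negative for small $\theta$.

(ii) Only finitely many of the indices exceed $1/2$, so all of them are bounded by some $q\in(0,1)$. Markov's inequality gives $P(\bar Z\ge0)\le\chi(Z)^n$. Hence, for $n\ge k$, the event has probability at most

$$\sum_{Z\in\mathcal Z}\chi(Z)^n\le q^{n-k}\sum_{Z\in\mathcal Z}\chi(Z)^k .$$

The finitely many $n<k$ are absorbed in the constant. □

### 3.2 *Proof of Theorem* 2.1

*Inside the ball.* Let $\lambda$ be the smallest eigenvalue of $i_0$. Choose $\epsilon\in(0,\gamma)$ so small that $\epsilon E\,R(X)<\lambda/(2p)$, and that $K=cl(B_\epsilon(\beta_0))$ lies in $\Omega$ and in the neighbourhood in (A2). The $2p^2$ functions

$$\pm[d_2(x,\beta_0)+i_0]_{jl}+\epsilon R(x)-\frac{\lambda}{2p}\tag{3.1}$$

have negative means, so by (A3) and Lemma 3.1(i) each has index less than one.

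Suppose that their sample means are all negative. Then (A2) shows that, for $\beta\in K$, every entry of $\bar d_2(\beta)+i_0$ is less than $\lambda/(2p)$ in absolute value. Thus $\|\bar d_2(\beta)+i_0\|<\lambda/2$, and

$$\bar d_2(\beta)\le-\tfrac12\lambda I\qquad\text{for all }\beta\in K.\tag{3.2}$$

*Outside the ball.* Since $Y_{\beta,\delta}$ increases with $\delta$, (A6) gives

$$\chi(Y_{\beta,\delta})\le C(1+|\beta-\beta_0|)^{-\alpha}\qquad(\beta\in\Omega,\ 0<\delta\le\delta_0).\tag{3.3}$$

Choose $t>0$ so that the right side is less than one when $|\beta-\beta_0|>t$, and let $L=cl(\Omega\cap B_{t+\delta_0}(\beta_0))$. By (A4), we can fix $\delta\in(0,\delta_0]$ so that

$$e_0(\beta)+\delta E\,Q_L(X)<0\qquad\text{for all }\beta\in\Omega\setminus K.$$

If $\beta\in\Omega\setminus K$ and $|\beta-\beta_0|\le t$, then $Y_{\beta,\delta}\le H(\cdot,\beta)+\delta Q_L$ by (A5). So $Y_{\beta,\delta}$ has a negative mean, and it has an exponential moment by (A6). Lemma 3.1(i) and the choice of $t$ now give $\chi(Y_{\beta,\delta})<1$ for *every* $\beta\in\Omega\setminus K$.

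Tile $\mathbf R^p$ by congruent cubes of diameter less than $\delta$. Form a set $N$ by picking one point of $\Omega\setminus K$ from each cube that meets $\Omega\setminus K$. There are $O(s^p)$ points of $N$ within distance $s$ of $\beta_0$, so (3.3) gives

$$\sum_{\beta\in N}\chi(Y_{\beta,\delta})^k<\infty\qquad\text{when }k\alpha>p.$$

Each $\beta'\in\Omega\setminus K$ lies in $B_\delta(\beta)$ for some $\beta\in N$, and then $\bar H(\beta')\le\bar Y_{\beta,\delta}$. Therefore, if $\bar Y_{\beta,\delta}<0$ for all $\beta\in N$,

$$\bar H(\beta')<0\qquad\text{for all }\beta'\in\Omega\setminus K.\tag{3.4}$$

*Conclusion.* Apply Lemma 3.1(ii) to the family consisting of the functions (3.1) and the $Y_{\beta,\delta}$, $\beta\in N$. Outside an event with ESP, both (3.2) and (3.4) hold. By (3.2), $\bar H$ is strictly concave on the compact convex set $K$, so it has exactly one maximiser there. The maximum is at least $\bar H(\beta_0)=0$. By (3.4), this point is the unique maximiser over $\Omega$, and it lies within $\epsilon<\gamma$ of $\beta_0$. □

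### 3.3 *Proof of Theorem* 2.2

Take $\lambda$, $\epsilon$ and $K$ as in Subsection 3.2. Apply Lemma 3.1 to the functions (3.1) together with the $2p$ functions $\pm[d_1(x,\beta_0)]_j-\lambda\epsilon/(16\sqrt p)$. Outside an event with ESP, (3.2) holds and $|\bar d_1(\beta_0)|<\lambda\epsilon/16$. Taylor's theorem then gives

$$\bar H(\beta)\le\tfrac14\lambda\,|\beta-\beta_0|\left(\tfrac14\epsilon-|\beta-\beta_0|\right)\qquad(\beta\in K).$$

So the maximiser of $\bar H$ over $K$ is within $\epsilon/4$ of $\beta_0$. Being interior, it is a root of $\bar d_1$, and by strict concavity it is the only root in $K$. This settles case (i).

In case (ii) we may also suppose that $|\hat\beta_P-\beta_0|\le\epsilon/4$. The root just found is then within $\epsilon/2$ of $\hat\beta_P$, while every other root is more than $3\epsilon/4$ from $\hat\beta_P$. □

## 4. Skovgaard's theorem

In this section the contrast is any random function $\Gamma$ which is three times differentiable on a ball $B_{\epsilon_0}(b)\subset\mathbf R^p$. Let $D_1$ and $D_2$ be its gradient and Hessian at $b$, and put

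$$M=\sup\left\{\left|\frac{\partial^3}{\partial s^3}\Gamma(\beta+sv)\Big|_{s=0}\right|:\ |v|=1,\ \beta\in B_{\epsilon_0}(b)\right\}.$$

Let $L(\epsilon)$ be the event that $\Gamma$ has a stationary point in $B_\epsilon(b)$ at which the Hessian is positive definite. We write $S(A)$ for the smallest eigenvalue of a symmetric matrix $A$, and $m=p(p+1)/2$ for the dimension of the space of such matrices. The volume of the unit ball in $\mathbf R^p$ is $C_p$.

**THEOREM 4.1.** *Suppose that* (i) *$(D_1,D_2)$ has a continuous density satisfying*

$$f(z,A)\le c(1+\|A\|)^{-\xi}\tag{4.1}$$

*for some constant $c$ and some $\xi>p+m$, and* (ii) *$t^pP(M>t)\to0$ as $t\to\infty$. Then*

$$\lim_{\epsilon\to0}\frac{P\{L(\epsilon)\}}{C_p\epsilon^p}=\int_{S(A)>0}f(0,A)\det A\;dA.\tag{4.2}$$

*Remark 4.1.* Condition (ii) holds if $EM^p<\infty$. Theorem 5.1 of JW requires finite moments $EM^{p+\alpha}$ and $E\|D_2\|^{p+\tau}$ with $\alpha,\tau>0$ and $\alpha(p+\tau)>p(p-1)(p+\alpha)$. The factor $C_p$ appears in their proof but not in their statement. Their condition on the exponent is printed as $\xi>p+p(p-1)/2$, that is, $\xi>m$. This is presumably a misprint, since their dominated convergence step also needs $\xi>p+m$. Example 4.1 shows that (4.2) can fail for every $\xi\le p+m$.

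PROOF OF THEOREM 4.1. For $\epsilon<\epsilon_0$ and $|u|\le1$, put

$$F(u)=\epsilon^{-2}\{\Gamma(b+\epsilon u)-\Gamma(b)\},\qquad q_{z,A}(u)=z^Tu+\tfrac12u^TAu.$$

The second order Taylor polynomial of $F$ at $0$ is $q=q_{D_1/\epsilon,\,D_2}$. All norms on symmetric trilinear forms are equivalent, so the third derivative of $F$ has operator norm at most $\kappa\epsilon M$, where $\kappa$ depends only on $p$.

Fix $\eta\in(0,1)$. By (ii), the event $G=\{\kappa\epsilon M\le\eta\}$ has probability $1-o(\epsilon^p)$. On $G$, throughout the closed unit ball,

$$|F-q|\le\eta/6,\qquad|\nabla F-\nabla q|\le\eta/2,\qquad\|\nabla^2F-D_2\|\le\eta.\tag{4.3}$$

Define

$$U_\eta=\Big\{(z,A):S(A)\ge-\eta,\ \ \min_{|u|\le1}|z+Au|\le\eta\Big\},$$

$$V_\eta=\Big\{(z,A):S(A)>\eta,\ \ \min_{|u|=1}q_{z,A}(u)>\min_{|u|\le1}q_{z,A}(u)+\eta\Big\}.$$

Then, on $G$,

$$(D_1/\epsilon,D_2)\in V_\eta\ \Longrightarrow\ L(\epsilon)\ \Longrightarrow\ (D_1/\epsilon,D_2)\in U_\eta.\tag{4.4}$$

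For the first implication, (4.3) forces the minimum of $F$ over the closed unit ball to be attained in the interior, and it makes the Hessian there positive definite. For the second, evaluate the last two inequalities in (4.3) at the stationary point.

Both sets are contained in $W=\{(z,A):|z|\le1+\|A\|\}$; in the case of $V_\eta$, note that $z=-Au$ at the interior minimum. The bound (4.1) is integrable over $W$, because $\xi-p>m$. By dominated convergence, every Borel set $T\subseteq W$ satisfies

$$\epsilon^{-p}P\{(D_1/\epsilon,D_2)\in T\}=\int_Tf(\epsilon z,A)\,dz\,dA\ \longrightarrow\ \mu(T),$$

where $\mu$ is the finite measure on $W$ with density $f(0,A)$. It follows from (4.4) that

$$\mu(V_\eta)\le\liminf_{\epsilon\to0}\epsilon^{-p}P\{L(\epsilon)\}\le\limsup_{\epsilon\to0}\epsilon^{-p}P\{L(\epsilon)\}\le\mu(U_\eta).$$

As $\eta\downarrow0$,

$$V_\eta\uparrow\{(-Au,A):S(A)>0,\ |u|<1\},\qquad U_\eta\downarrow\{(-Au,A):S(A)\ge0,\ |u|\le1\}.$$

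In both limiting sets, the section at a positive definite $A$ has volume $C_p\det A$, and all other sections have volume zero. This proves (4.2). □

*Example 4.1.* Let $(Z,\Lambda)$ have a continuous density $\phi$ supported in $\{1/2\le|z|\le1,\ 2I\le A\le3I\}$. Put $\epsilon_k=2^{-k^2}$. Let $J$ be independent of $(Z,\Lambda)$, with $P(J=k)=a\epsilon_k^p$ for $k\ge1$, where $a$ is a normalising constant. Take $b=0$ and

$$\Gamma(\beta)=2^J\left(\epsilon_JZ^T\beta+\tfrac12\beta^T\Lambda\beta\right).$$

Here $M=0$ and $\|D_2\|\le3\cdot2^J$ has moments of all orders. The density of $(D_1,D_2)$ is

$$f(z,A)=a\sum_{k\ge1}2^{-k(p+m)}\,\phi\!\left(\frac{z}{2^k\epsilon_k},\frac{A}{2^k}\right).$$

The $k$-th term vanishes unless $2\cdot2^k\le\|A\|\le3\cdot2^k$, and these ranges are disjoint. Hence $f$ is continuous and satisfies (4.1) with $\xi=p+m$, and so with every smaller $\xi$. Also $f(0,A)=0$ for all $A$, so the right side of (4.2) is zero.

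However, when $J=k$ the minimiser $-\epsilon_k\Lambda^{-1}Z$ lies in $B_{\epsilon_k}(0)$. Thus $\epsilon_k^{-p}P\{L(\epsilon_k)\}\ge a>0$ for every $k$, and (4.2) fails.

## REFERENCES

Almudevar, A., Field, C. and Robinson, J. (2000). The density of multivariate M-estimates, *Ann. Statist.*, **28**, 275–297.

Armentano, D., Azaïs, J.-M. and León, J. R. (2023). On a general Kac–Rice formula for the measure of a level set, arXiv:2304.07424.

Bahadur, R. R. (1960). On the asymptotic efficiency of tests and estimates, *Sankhyā*, **22**, 229–252.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations, *Ann. Math. Statist.*, **23**, 493–507.

Field, C. A. (1982). Small sample asymptotic expansions for multivariate M-estimates, *Ann. Statist.*, **10**, 672–689.

Golubev, Y. and Spokoiny, V. (2009). Exponential bounds for minimum contrast estimators, *Electron. J. Statist.*, **3**, 712–746.

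Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes, Technical report, University of Oslo and Yale University.

Jensen, J. L. and Wood, A. T. A. (1998). Large deviation and other results for minimum contrast estimators, *Ann. Inst. Statist. Math.*, **50**, 673–695.

Kester, A. D. M. and Kallenberg, W. C. M. (1986). Large deviations of estimators, *Ann. Statist.*, **14**, 648–664.

Rubin, H. and Rukhin, A. L. (1983). Convergence rates of large deviations probabilities for point estimators, *Statist. Probab. Lett.*, **1**, 197–202.

Sieders, A. and Dzhaparidze, K. (1987). A large deviation result for parameter estimators and its application to nonlinear regression analysis, *Ann. Statist.*, **15**, 1031–1049.

Skovgaard, I. M. (1990). On the density of minimum contrast estimators, *Ann. Statist.*, **18**, 779–789.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate, *Ann. Math. Statist.*, **20**, 595–601.

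Zekhnini, I., Escande, P. and Iutzeler, F. (2026). Finite-sample concentration of the minimizers of nonconvex empirical risks, arXiv:2612.12755.
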